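# The price of estimated mixing-weights: minimax homogeneity testing in ill-conditioned mixture-models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether two populations have the same $M$ mixing-components when their varying mixing-weights are unknown. Each population is divided into $G$ strata and provides $n$ unlabelled observations and a separate survey of $m$ labels. The eigenvalues of the Gram matrices of the weights are at least $k$. The components are bounded densities on $[0,1]$ whose differences lie in a Besov ball, and both $k$ and the smoothness are known. For fixed $M$, equiprobable strata and $k$ below a constant, we determine the minimax rate of testing up to factors that do not depend on $n$, $m$, $G$ or $k$. The rate for two components differs from the rate for three or more. For $M\ge3$ we also find its dependence on the conditioning of the components. Populations with common weights, and Hölder weights of a uniformly distributed covariate, are treated as well.

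*Keywords:* Besov spaces; Estimated mixing-weights; Minimax theory; Mixture-models; Nonparametric tests; Weak instruments

## 1. Introduction

In a mixture-model with varying mixing-weights, each observation comes from one of $M$ subpopulations. Its label is hidden, and the probabilities of the labels change from one observation to another. This variation identifies the mixing-components without any parametric assumption. Estimation in this model was developed by Maiboroda (1996) and applied to microarrays by Maiboroda and Sugakova (2012). Tests on moments and quantiles can be found in Doronin and Maiboroda (2015) and Maiboroda and Sugakova (2020).

The minimax theory of the two-sample problem is due to Autin and Pouet (2011, 2012, 2014), after the work of Butucea and Tribouley (2006) on $M=1$. For differences of Besov smoothness $s$, they obtained

- the rate $n^{-2s/(1+4s)}$ when the Gram matrix of the weights is well-conditioned,
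- the rate $(nk)^{-2s/(1+4s)}$ when its smallest eigenvalue $k$ tends to zero.

All these works take the weights as exactly known. In practice they are often proportions by area or by occupation, read from another survey. Autin and Pouet (2011) point out the case of estimated proportions and leave it open. The question is most pressing in an ill-conditioned model, because the information is then carried by variations of the weights of size $\sqrt k$, which sampling noise easily exceeds. How large must the survey be for the known-weights rate to hold, and what is the rate when the survey is smaller?

The closest results concern two-sample instrumental variables (Angrist and Krueger, 1992), with the stratum as instrument. For a finite-dimensional coefficient and many weak instruments, consistent estimators were given by Zhao et al. (2020), Ye et al. (2021), Wu et al. (2024) and Schur et al. (2026); see also Tse (2026). The parametric terms of our rates have counterparts in the asymptotic variances of the first two papers. In the one-sample linear model, Mikusheva and Sun (2022) showed that consistent testing requires an instrument strength larger than the square root of the number of instruments. Without any labels, Fan et al. (2026) estimate mixing-components by topic-modelling methods. To our knowledge, no minimax rate was known for the nonparametric homogeneity test with estimated weights.

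The model is described in Section 2. Suppose that there are $G$ equiprobable strata, that each survey has size $m$ and that $k$ is below a constant. Put $\nu=1+\min\{\sqrt G,\ G/(mk)\}$. We prove in Section 3 that the squared minimax rate has the order of the smaller of $1$ and

- $\displaystyle \Big(\frac{\nu}{nk}\Big)^{4s/(1+4s)}+\frac1{mk}+\frac{G}{nmk^2}\quad$ if $M=2$,
- $\displaystyle \Big(\frac{\nu}{nk}\Big)^{4s/(1+4s)}+\frac1{mk}+\frac{G}{m^2k^2}\quad$ if $M\ge3$.

The bounds are non-asymptotic, hold for all $s>0$ and match without logarithmic factors. They allow most strata to contain no data at all.

Two examples show their content. If $G=m=n$, the effective sample size drops from $nk$ to $nk^2$. If $G=n$ and $k$ is fixed, two components can be compared as soon as $m\to\infty$, however slowly, whereas three components require $m/\sqrt n\to\infty$. We trace this gap to the conditioning of a second Gram matrix, that of the components, and we give the exact order of its effect for $M\ge3$.

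We also obtain the minimax rates for populations that share their weights (Section 3.2) and for weights that are smooth functions of a covariate (Section 3.3). Appendix A contains all the proofs.

## 2. Setting of the study

### 2.1. Mixture-model with estimated mixing-weights

Let $M\ge2$, $G\ge M$ and $n,m\ge2$ be integers. Let $\mu$ be a known probability with full support on the set of strata $\mathcal X=\{1,\dots,G\}$. The first population has unknown weights $\omega=(\omega_1,\dots,\omega_M)$, which are nonnegative functions on $\mathcal X$ with sum $1$. It has unknown components $p=(p_1,\dots,p_M)$, which are densities on $[0,1]$. We observe

- a *main sample* $(X_i,Y_i)_{i\le n}$, i.i.d. with density $\sum_l\omega_l(x)p_l(y)$ with respect to $\mu(dx)\,dy$,
- a *survey* $(U_i,L_i)_{i\le m}$, i.i.d. with $\mathbb P(U_i=x,\ L_i=l)=\mu(x)\omega_l(x)$.

The second population has weights $\sigma$ and components $q$. It provides a main sample $(X_i',Z_i)_{i\le n}$ and a survey of size $m$ in the same way. The four samples are independent, so a label is never seen together with its observation.

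Norms and inner products are those of $\mathbb L_2(\mu)$, $\mathbb L_2[0,1]$ or their tensor product. For a vector of functions, $\|p\|^2=\sum_l\|p_l\|^2$. Fix an integer $j_0$ with $2^{j_0}\ge M$, and let $\Pi_j$ be the histogram projection of Section 2.3. We use the two Gram matrices
$$\Gamma(\omega)=\big(\langle\omega_l,\omega_u\rangle\big)_{l,u},\qquad \Lambda(p)=\big(\langle\Pi_{j_0}p_l,\Pi_{j_0}p_u\rangle\big)_{l,u}.$$

**Assumption 2.1.** For given $R\ge2$, $k\in(0,1]$ and $\lambda\ge0$:

1. all the densities $p_l$ and $q_l$ are bounded by $R$;
2. the eigenvalues of $\Gamma(\omega)$ and $\Gamma(\sigma)$ are at least $k$;
3. the eigenvalues of $\Lambda(p)$ and $\Lambda(q)$ are at least $\lambda$.

The main case is $\lambda=0$, where the third condition is void. **When $M=2$ we always take $\lambda=0$.**

### 2.2. Hypotheses testing problem

Among the parameters $(\omega,\sigma,p,q)$ that satisfy Assumption 2.1, we test
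$$\mathcal H_0:\ p=q\qquad\text{against}\qquad \mathcal H_1(\rho):\ \|p-q\|\ge\rho\ \text{ and }\ p_l-q_l\in\mathcal B^s_{2,\infty}(R)\ \text{ for all } l. \tag{1}$$
Only the differences are smooth; the components themselves may be arbitrarily rough. The risk of a test $\Delta$ is
$$\mathcal R(\Delta,\rho)=\sup_{\mathcal H_0}\mathbb P(\Delta=1)+\sup_{\mathcal H_1(\rho)}\mathbb P(\Delta=0),$$
where an empty supremum is zero. Given $\gamma\in(0,1)$, the minimax separation is
$$\rho^*=\inf\{\rho>0:\ \inf_\Delta\mathcal R(\Delta,\rho)\le\gamma\}.$$

Unless stated otherwise, *constants* depend only on $(M,R,j_0,s,\gamma)$. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to such constants.

### 2.3. Wavelet setting

Let $\phi_{j\iota}$ and $\psi_{j\iota}$, $0\le\iota<2^j$, be the Haar scaling functions and wavelets on $[0,1]$. Let $V_j$ be the span of the $\phi_{j\iota}$, and $\Pi_j$ the orthogonal projection onto it. For $s>0$, the Besov ball is
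$$\mathcal B^s_{2,\infty}(R)=\{h:\ \|h-\Pi_jh\|\le R2^{-js}\ \text{ for all } j\ge0\}.$$

## 3. Optimal testing procedures

Put
$$N=m+n\lambda,\qquad \nu=1+\min\Big\{\sqrt G,\ \frac G{Nk}\Big\},\qquad N_M=\begin{cases}n&\text{if }M=2,\\ N&\text{if }M\ge3,\end{cases}$$
and define $r>0$ by
$$r^2=\min\Big\{1,\ \Big(\frac{\nu}{nk}\Big)^{4s/(1+4s)}+\frac1{mk}+\frac{G}{mN_Mk^2}\Big\}. \tag{2}$$

### 3.1. Distinct mixing-weights

With known weights, the test of Autin and Pouet (2011) uses Maiboroda's dual weights $a_l$, which satisfy $\langle a_l,\omega_u\rangle=\delta_{lu}$. Here $\omega$ may be impossible to estimate consistently. We therefore look for approximate dual weights in a space of bounded dimension, learned from part of the data. This is the principle of split-sample instruments (Angrist and Krueger, 1995; Schur et al., 2026). To reach the optimal rate, we learn the space from the main sample as well as from the survey.

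#### 3.1.1. Testing procedure $\Delta_t$

If $r\ge r_0$, where $r_0<1$ is a small constant, set $\Delta_t=0$. Otherwise let $j$ be the smallest integer with $2^{-js}\le r$, and put $d=2^j$. From each main sample take five disjoint blocks of size $n'=\lfloor n/5\rfloor$. From each survey take two disjoint blocks of size $m'=\lfloor m/2\rfloor$. Steps 1 and 2 are written for the first population and are applied to both.

*Step 1: the space.* Let $\mathcal Z\subset\mathbb L_2(\mu)$ be spanned by the constant $1$ and by the following functions of the first blocks:
$$\hat\omega_l(x)=\frac{\#\{i:U_i=x,\ L_i=l\}}{m'\mu(x)},\qquad \hat f_\iota(x)=\frac{1}{n'\mu(x)}\sum_{i:\,X_i=x}\phi_{j_0\iota}(Y_i).$$

If $M=2$, we add one more function $z^\star$, which we now construct. For $\varphi\in\mathbb L_2(\mu)\otimes V_j$ and $b=1,2,3$, set
$$\hat H_b(\varphi)=\frac1{n'}\sum_{i\in\text{block }b}\Big[\varphi(X_i,Y_i)-\int\varphi(x,Y_i)\,\mu(dx)\Big].$$
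Let $(E,E')=(\mathbb L_2(\mu),V_j)$ if $G\le d$, and $(E,E')=(V_j,\mathbb L_2(\mu))$ otherwise. The dimensions of these spaces satisfy $D\le D'$ and $DD'=Gd$. For $v\in E$ and $w\in E'$, write $v\otimes w$ for their product as a function of $(x,y)$. Define $\hat H_bv\in E'$ and $\hat H_bw\in E$ by
$$\langle\hat H_bv,w\rangle=\langle v,\hat H_bw\rangle=\hat H_b(v\otimes w).$$

Let $\mathcal N$ be the set of nonzero $v\in E$ with $\|v\|\le1$ whose coordinates, in the orthonormal basis of normalized indicators, are integer multiples of $1/(2\sqrt D)$. For $v\in\mathcal N$, let $w_v$ be $\hat H_1v$ truncated pointwise at $\pm B/\|v\|_\infty$, where $B=2R\sqrt{D'/D}$. Among the $v\in\mathcal N$ with $w_v\neq0$, let $\hat v$ maximize
$$\frac{\hat H_2(v\otimes w_v)-K_0\sqrt{Gd}/n'}{\|w_v\|},\qquad K_0=6R\big(5+\ln(80/\gamma)\big). \tag{3}$$
Put $\hat w=w_{\hat v}/\|w_{\hat v}\|$, or $\hat w=0$ if there is no such $v$. Finally, $z^\star=\hat H_3\hat w$ if $G\le d$, and $z^\star=\hat w$ otherwise.

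*Step 2: the dual weights.* Let $z=(z_1,\dots,z_K)^\top$ be an orthonormal basis of $\mathcal Z$, so that $K\le M+2^{j_0}+2$. From the second block of the survey, compute the $K\times M$ matrix
$$\hat A_{ul}=\frac1M\int z_u\,d\mu+\frac1{m'}\sum_i z_u(U_i)\Big(\mathbf 1\{L_i=l\}-\frac1M\Big).$$
If the eigenvalues of $\hat A^\top\hat A$ are at least $1/m$, put $a=\hat A^+z$, where $\hat A^+=(\hat A^\top\hat A)^{-1}\hat A^\top$. Otherwise put $a_1=\dots=a_M=1$. The second population gives $a'$ in the same way.

*Step 3: the test.* For $b=4,5$, let
$$\hat\delta^{(b)}_l=\frac1{n'}\sum_{i\in\text{block }b}\ \sum_\iota\big[a_l(X_i)\phi_{j\iota}(Y_i)-a'_l(X'_i)\phi_{j\iota}(Z_i)\big]\phi_{j\iota}.$$
Set $T=\sum_l\langle\hat\delta^{(4)}_l,\hat\delta^{(5)}_l\rangle$ and $\Delta_t=\mathbf 1\{T>tr^2\}$.

#### 3.1.2. Optimality of $\Delta_t$ and minimax rate

**Theorem 3.1 (Upper bound).** *Let $s>0$ and $\gamma\in(0,1)$. There are constants $r_0$, $t$ and $C_\gamma$ such that, for all $n,m,G,\mu,k,\lambda$ as in Section 2.1,*
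$$\mathcal R(\Delta_t,\ C_\gamma r)\le\gamma .$$

**Theorem 3.2 (Lower bound).** *Let $s>0$ and $\gamma\in(0,1)$. There are $k_0,\lambda_0>0$, depending only on $M$, and a constant $c_\gamma>0$ such that, if $\mu$ is uniform, $k\le k_0$ and $\lambda\le\lambda_0$, then*
$$\inf_\Delta\mathcal R(\Delta,\ c_\gamma r)>\gamma .$$

The two theorems and formula (2) give the following corollary.

**Corollary 3.1.** *Under the conditions of Theorem 3.2, $\rho^*\asymp r$. Along any sequence of such models with $\lambda=0$:*

1. *for $M=2$, $\rho^*\to0$ if and only if $nk$, $mk$ and $nmk^2/G$ tend to infinity;*
2. *for $M\ge3$, $\rho^*\to0$ if and only if, in addition, $mk/\sqrt G\to\infty$;*
3. *when $nk\to\infty$, the known-weights rate $(nk)^{-2s/(1+4s)}$ is attained if and only if*
$$G+(nk)^{4s/(1+4s)}=O(mk).$$

**Remark 3.1.** The difference between two and three components can be understood from pairs of data points that fall in the same stratum. Let $\Sigma$ be the covariance matrix of the weights and $P$ the matrix of contrasts between the components. Pairs of labels estimate $\Sigma$, mixed pairs estimate $\Sigma P$, and pairs of observations estimate $P^\top\Sigma P$.

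When $mk\ll\sqrt G$, the pairs of labels are useless. The other two quantities still determine $P$ if $P$ is zero or has full rank $M-1$. For $M=2$ there is no other possibility, while for $M\ge3$ there is. The parameter $\lambda$ quantifies this: if $M\ge3$ and $\lambda\in(0,\lambda_0]$ is fixed, (2) shows that $\rho^*\to0$ under exactly the three conditions of item 1.

### 3.2. Common mixing-weights

In Autin and Pouet (2014) the two populations have the same weights. If this is known to be the case, the last two terms of (2) disappear.

**Theorem 3.3.** *Restrict both hypotheses in (1) to $\omega=\sigma$. Under the conditions of Theorem 3.2,*
$$\rho^*\asymp\min\Big\{1,\ \Big(\frac{\nu}{nk}\Big)^{2s/(1+4s)}\Big\}.$$

### 3.3. Smooth mixing-weights

Now let $\mu$ be the uniform distribution on $\mathcal X=[0,1]^{D_0}$. In addition to Assumption 2.1, suppose that all $\omega_l$ and $\sigma_l$ are $(\beta,L_0)$-Hölder, with $\beta,L_0>0$ known. This means that their partial derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $L_0$.

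**Theorem 3.4.** *There is $k_1=k_1(M,\beta,L_0,D_0)>0$ such that, for $k\le k_1$ and $\lambda\le\lambda_0$, we have $\rho^*\asymp r$, where $r$ is given by (2) with*
$$G=k^{-D_0/(2\beta)} .$$
*Here the constants also depend on $(\beta,L_0,D_0)$.*

The roughness of the weights thus enters through the power of $k$. For instance, when $M\ge3$ and $\lambda=0$, the separation can tend to zero only if $mk^{1+D_0/(4\beta)}\to\infty$. For fixed $k$, a survey of size $n^{4s/(1+4s)}$ gives the known-weights rate, however small $\beta$ is.

## 4. Conclusion

Estimating the mixing-weights has two costs. It divides the effective sample size $nk$ by $\nu$. When the populations have distinct weights, it also adds an error that no smoothness of the components can reduce. We have determined the order of both costs, and shown that the second one changes between two and three components.

Our procedures use $s$, $k$, $\lambda$ and $\mu$, and we have not studied adaptation to them. We have not tracked the dependence of the constants on $M$. For $M\ge3$ the test requires only counting and linear algebra. For $M=2$ the search in (3) is exponential in $\min(G,d)$, and we leave open whether a polynomial-time test attains the same rate.

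## Appendix A. Proofs of theorems

We use the inequalities of Bernstein and Hoeffding (Boucheron et al., 2013, Chapter 2) and standard relations between distances of probability measures (Tsybakov, 2009, Section 2.4).

### A.1. Proof of Theorem 3.1

Since $\|p-q\|^2\le2MR$, the alternative is empty when $r\ge r_0$ and $C_\gamma r_0>\sqrt{2MR}$. We may therefore assume $r<r_0$. Then $nk$ and $mk$ are at least $r_0^{-2}$, the quantity $r^2$ equals the sum in (2), and $d\le2r^{-1/s}$ gives
$$\sqrt d\,\frac{\nu}{nk}\le\sqrt2\,r^2. \tag{4}$$

Put $\varepsilon=\gamma/40$. We say that a random vector $\hat g$ *estimates $g$ with noise $\varsigma^2$* if $\mathbb E\hat g=g$ and $\operatorname{Var}\langle\hat g,\varphi\rangle\le\varsigma^2\|\varphi\|^2$ for all $\varphi$. In that case $\mathbb E\|P(\hat g-g)\|^2\le\varsigma^2\operatorname{rank}P$ for every orthogonal projection $P$.

Let $\Pi_{\mathcal Z}$ be the projection onto $\mathcal Z$. Let $k_{\mathcal Z}$ be the smallest eigenvalue of the Gram matrix of $(\Pi_{\mathcal Z}\omega_l)_l$, and put
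$$\kappa=\min\{m,\ 1/k_{\mathcal Z}\}\ \ge 1 .$$

**Lemma A.1.** *Let $g_1,\dots,g_J\in\mathbb L_2(\mu)$, $J\le M$, have a Gram matrix with eigenvalues at least $x>0$. Suppose that each $\hat g_l$ estimates $g_l$ with noise $\varsigma^2\le\varepsilon x/(4M^2)$. With probability at least $1-2\varepsilon$, every subspace $\mathcal Z$ containing the $\hat g_l$ satisfies*
$$\Big\|\Pi_{\mathcal Z}\sum_l\theta_lg_l\Big\|^{-2}\lesssim\frac1x+\frac{G\varsigma^2}{x^2}\qquad\text{for all unit vectors }\theta\in\mathbb R^J.$$

*Proof.* Let $\xi_l=\hat g_l-g_l$, and let $P$ project onto the span of the $g_l$. By Markov's inequality, with probability at least $1-2\varepsilon$,
$$\sum_l\|P\xi_l\|^2\le M^2\varsigma^2/\varepsilon\le x/4,\qquad \sum_l\|\xi_l\|^2\le MG\varsigma^2/\varepsilon .$$
Write $g_\theta,\hat g_\theta,\xi_\theta$ for the linear combinations with coefficients $\theta$. Then $\|g_\theta\|\ge\sqrt x\ge2\|P\xi_\theta\|$, and hence
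$$\|\Pi_{\mathcal Z}g_\theta\|\ge\frac{\langle g_\theta,\hat g_\theta\rangle}{\|\hat g_\theta\|}\ge\frac{\|g_\theta\|^2/2}{\|g_\theta\|+\|\xi_\theta\|}\ge\frac{x/2}{\sqrt x+\sqrt{MG\varsigma^2/\varepsilon}}.\qquad\square$$

**Proposition A.1.** *If $Nk$ exceeds a large enough constant, then with probability at least $1-2\varepsilon$,*
$$\frac1{k_{\mathcal Z}}\lesssim\frac1k+\frac G{Nk^2}\qquad\text{and}\qquad\kappa\lesssim\frac\nu k .$$

*Proof.* The function $\hat\omega_l$ estimates $\omega_l$ with noise $1/m'$. If $n\lambda>m$, we use another estimate. Choose $\varphi_l\in V_{j_0}$ with $\langle\varphi_l,p_u\rangle=\delta_{lu}$ and $\|\varphi_l\|^2=(\Lambda(p)^{-1})_{ll}\le1/\lambda$. Then $\sum_\iota\langle\varphi_l,\phi_{j_0\iota}\rangle\hat f_\iota$ belongs to $\mathcal Z$ and estimates $\omega_l$ with noise $R/(n'\lambda)$.

In both cases $\mathcal Z$ contains estimates with noise $\lesssim1/N$, and Lemma A.1 gives the first bound. It follows that $\kappa\lesssim k^{-1}(1+\min\{mk,\ G/(Nk)\})$. This minimum is at most $\sqrt{mG/N}\le\sqrt G$, which gives the second bound. $\square$

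Put $\bar p=M^{-1}\sum_lp_l$ and
$$S=\sum_l\|\Pi_j(p_l-\bar p)\|^2\le MR,\qquad \tilde p_l=\sum_u\langle a_l,\omega_u\rangle\,\Pi_jp_u .$$

**Proposition A.2.** *Conditionally on $\mathcal Z$, with probability at least $1-\varepsilon$,*
$$\|a\|^2\lesssim\kappa\qquad\text{and}\qquad\|\tilde p-\Pi_jp\|^2\lesssim S\kappa/m .$$

*Proof.* Let $A_{ul}=\langle z_u,\omega_l\rangle$. The smallest eigenvalue of $A^\top A$ is $k_{\mathcal Z}$. With $\mathbf 1=(1,\dots,1)^\top$, we have
$$\mathbb E\hat A=A,\qquad(\hat A-A)\mathbf 1=0,\qquad\mathbb E\|\hat A-A\|_F^2\le K/m'.$$
So, with probability at least $1-\varepsilon$, $\|\hat A-A\|_F^2\le C_1/m$ for a constant $C_1\ge1$.

If $k_{\mathcal Z}\ge4C_1/m$, the eigenvalues of $\hat A^\top\hat A$ are at least $k_{\mathcal Z}/4\ge1/m$. Step 2 then takes its first branch, and $\|\hat A^+\|_{\rm op}^2\le4\kappa$. If $k_{\mathcal Z}<4C_1/m$, then $m\le4C_1\kappa$. Thus $\|\hat A^+\|^2_{\rm op}\lesssim\kappa$ whenever the first branch is taken. In that branch the result follows from
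$$\|a\|^2=\|\hat A^+\|_F^2,\qquad \tilde p-\Pi_jp=\hat A^+(A-\hat A)\,\Pi_j(p-\bar p\,\mathbf 1).$$

The second branch is taken only if $m\le4C_1\kappa$. There $\|a\|^2=M$, and $\tilde p_l$ is a convex combination of the $\Pi_jp_u$, so that $\|\tilde p_l-\Pi_jp_l\|\le2\sqrt S$. $\square$

For $M=2$ we need a finer bound. Put
$$u=\omega_1-\int\omega_1\,d\mu,\qquad h=\Pi_j(p_1-p_2),\qquad\eta=\|u\|\,\|h\|,$$
so that $S=\|h\|^2/2$. Since $1\in\mathcal Z$, the Gram matrix of $(\Pi_{\mathcal Z}\omega_1,\Pi_{\mathcal Z}\omega_2)$ has determinant $\|\Pi_{\mathcal Z}u\|^2$, and its largest eigenvalue lies in $[1/2,1]$. The same holds without the projection. Hence
$$k_{\mathcal Z}\ge\|\Pi_{\mathcal Z}u\|^2,\qquad\|u\|^2\ge k/2. \tag{5}$$

The next proposition shows that the main sample reveals the direction of $u$ once $n\eta^2$ exceeds a multiple of $\sqrt{Gd}$. This threshold is familiar from bipartite block models (Feldman et al., 2015; Florescu and Perkins, 2016). The truncation in Step 1 lets us reach it for arbitrary bounded $u$ and $h$, with no logarithmic loss.

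**Proposition A.3.** *Let $M=2$. There is a constant $C_2\ge1$ such that, if $n'\eta^2\ge C_2\sqrt{Gd}$, then with probability at least $1-5\varepsilon$,*
$$\frac1{k_{\mathcal Z}}\lesssim\frac1{\|u\|^2}\Big(1+\frac G{n\eta^2}\Big).$$

*Proof.* Write $H=u\otimes h=\eta\,v^*\otimes w^*$, with unit vectors $v^*\in E$ and $w^*\in E'$. Since $|u|\le1$ and $|h|\le R$, we have
$$\eta\,\|v^*\|_\infty\|w^*\|_\infty\le R. \tag{6}$$
Each summand of $\hat H_b(\varphi)$ has mean $\langle H,\varphi\rangle$, variance at most $R\|\varphi\|^2$ and absolute value at most $2\|\varphi\|_\infty$.

*A good candidate.* Round the coordinates of $v^*$ towards zero. This gives $v_0\in\mathcal N$ with $\|v_0-v^*\|\le1/2$ and $\|v_0\|_\infty\le\|v^*\|_\infty$. In particular $\langle v_0,v^*\rangle\ge1/2$. Write
$$\hat H_1v_0=\eta\langle v_0,v^*\rangle w^*+\xi .$$
With probability at least $1-2\varepsilon$,
$$\|\xi\|^2\le\frac{RD'}{\varepsilon n'},\qquad\langle\xi,w^*\rangle^2\le\frac R{\varepsilon n'}\le\frac{R\eta^2}{\varepsilon C_2}.$$
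By (6), the truncation level $b_0=B/\|v_0\|_\infty$ is at least $2\eta\|w^*\|_\infty$. Truncation therefore changes $\hat H_1v_0$ pointwise by at most $(|\xi|-b_0/2)_+\le\xi^2/(2b_0)$. Using (6) again, it changes the inner product with $w^*$ by at most
$$\frac{\|w^*\|_\infty\|\xi\|^2}{2b_0}\le\frac{R\|\xi\|^2}{2B\eta}\le\frac{R\sqrt{Gd}}{4\varepsilon n'\eta}\le\frac{R\eta}{4\varepsilon C_2}.$$
For $C_2$ large we obtain $\langle w_{v_0},w^*\rangle\ge\eta/4$. Consequently
$$\langle H,v_0\otimes w_{v_0}\rangle\ge\frac{\eta^2}8,\qquad 0<\|w_{v_0}\|\le\eta+\sqrt{\frac{RD'}{\varepsilon n'}}=:\bar\eta . \tag{7}$$

*The selected candidate.* The cardinality of $\mathcal N$ is at most
$$\#\{x\in\mathbb Z^D:|x|^2\le4D\}\le e^{4D}\Big(\sum_{i\in\mathbb Z}e^{-i^2}\Big)^D\le e^{5D}.$$
Moreover $\|v\otimes w_v\|_\infty\le B$ and $\|v\otimes w_v\|\le\|w_v\|$. Given block 1, Bernstein's inequality bounds the deviation of $\hat H_2(v\otimes w_v)$ from its mean by $\|w_v\|\sqrt{2Rx/n'}+8Bx/(3n')$, except with probability $2e^{-x}$. Take $x=D(5+\ln(2/\varepsilon))$. With probability at least $1-\varepsilon$, for all $v\in\mathcal N$,
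$$|\hat H_2(v\otimes w_v)-\langle H,v\otimes w_v\rangle|\le K_0\Big(\|w_v\|\sqrt{D/n'}+\sqrt{Gd}/n'\Big).$$
Comparing $\hat v$ with $v_0$ in (3) and using (7), we get
$$\langle H,\hat v\otimes\hat w\rangle\ge\frac{\eta^2/8-2K_0\sqrt{Gd}/n'}{\|w_{v_0}\|}-2K_0\sqrt{\frac D{n'}}\ \ge\ \frac{\eta^2}{32\,\bar\eta}.$$
The last inequality holds for $C_2$ large, because $\sqrt{Gd}/n'\le\eta^2/C_2$ and $\bar\eta\sqrt{D/n'}\le\eta^2\big(C_2^{-1/2}+\sqrt{R/\varepsilon}/C_2\big)$. Since $\|\hat v\|\le1$, it follows that
$$\langle\hat w,w^*\rangle^2\ge c\,\frac{\eta^2}{\eta^2+D'/n'}, \tag{8}$$
where $c>0$ does not depend on $C_2$.

*Conclusion.* If $G>d$, then $D'=G$, $w^*=\pm u/\|u\|$ and $\hat w\in\mathcal Z$. So (5) and (8) give the result.

If $G\le d$, condition on blocks 1 and 2. Then $z^\star=\hat H_3\hat w$ estimates $g=\eta\langle\hat w,w^*\rangle v^*$ with noise $R/n'$, and $g$ is a multiple of $u$. By (8),
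$$\|g\|^2\ge\frac c2\min\Big\{\eta^2,\ \frac{n'\eta^4}d\Big\}\ge\frac{cC_2G}{2n'} .$$
For $C_2$ large, Lemma A.1 with $J=1$ gives $\|\Pi_{\mathcal Z}g\|^2\gtrsim\|g\|^2$, except with probability $2\varepsilon$. Thus $\|\Pi_{\mathcal Z}u\|^2\gtrsim\|u\|^2$, and (5) completes the proof. $\square$

*End of the proof of Theorem 3.1.* Since $Nk\ge mk\ge r_0^{-2}$, Proposition A.1 applies when $r_0$ is small. We work on the events of Propositions A.1–A.3 for both populations, which hold together with probability at least $1-16\varepsilon$. We first show that
$$S\kappa/m\lesssim r^2. \tag{9}$$

- If $M\ge3$, this follows from $S\le MR$ and Proposition A.1.
- If $M=2$ and $n'\eta^2\ge C_2\sqrt{Gd}$, Proposition A.3 and (5) give
$$\frac{S\kappa}m\lesssim\frac{\|h\|^2}{m\|u\|^2}+\frac G{nm\|u\|^4}\lesssim\frac1{mk}+\frac G{nmk^2}\le r^2 .$$
- If $M=2$ and $n'\eta^2<C_2\sqrt{Gd}$, then $S\lesssim\min\{1,\sqrt{Gd}/(nk)\}$ by (5). Here $N=m$, so Proposition A.1 and (4) give
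$$\frac{S\kappa}m\lesssim\frac1{mk}+\frac{\sqrt{Gd}}{nk}\min\Big\{1,\frac G{m^2k^2}\Big\}\le\frac1{mk}+\frac{\sqrt d}{nk}\min\Big\{\sqrt G,\frac G{mk}\Big\}\lesssim r^2 .$$

This proves (9), and the same bound holds for the second population. By Proposition A.2, the vector $\delta=\tilde p-\tilde q$ satisfies $\|\delta-\Pi_j(p-q)\|\le C_3r$.

Now condition on Steps 1 and 2. The vectors $\hat\delta^{(4)},\hat\delta^{(5)}\in V_j^M$ are independent. Each estimates $\delta$ with noise
$$\varsigma^2=R(\|a\|^2+\|a'\|^2)/n'\lesssim\nu/(nk),$$
because $\|\sum_la_l\otimes\varphi_l\|\le\|a\|\|\varphi\|$. Hence $\mathbb ET=\|\delta\|^2$ and, by (4),
$$\operatorname{Var}T\le2\varsigma^2\|\delta\|^2+Md\,\varsigma^4\lesssim r^2\|\delta\|^2+r^4 . \tag{10}$$
Chebyshev's inequality gives $|T-\|\delta\|^2|\le\|\delta\|^2/2+C_4r^2$, except with probability $\varepsilon$.

Under $\mathcal H_0$ we have $\|\delta\|\le C_3r$, so $T\le tr^2$ for $t=2C_3^2+C_4$. Under $\mathcal H_1(C_\gamma r)$, the Besov condition gives $\|\delta\|\ge(C_\gamma-R\sqrt M-C_3)r$, so $T>tr^2$ for $C_\gamma$ large. Each error probability is at most $17\varepsilon<\gamma/2$. $\square$

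### A.2. Proof of Theorem 3.2

The risk of any test is at least $1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)$, where $\mathbb P_0$ and $\mathbb P_1$ are mixtures over the null and the alternative and $\mathrm{TV}$ is the total variation distance. It is enough to treat each of the three terms in (2), truncated at $1$, separately.

Write
$$d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad \mathcal L(P,Q)=\int\frac{(dP-dQ)^2}{dP+dQ}.$$
We recall that $\mathrm{TV}^2\le d_H^2\le\mathcal L\le2d_H^2$, that $4\,\mathrm{TV}^2\le\chi^2$, and that $d_H^2$ is subadditive over products.

*A family of parameters.* Let $v_1,\dots,v_{M-1}$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^M$. Form $G_0=\lfloor G/M\rfloor$ disjoint cells $\mathcal C_g$, each made of $M$ strata. Let $e_i$ equal $\sqrt{G/G_0}\,v_i$ on each cell and zero elsewhere. We shall only use that the $e_i$ vanish outside the cells and that
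$$G_0\asymp G,\quad\mu(\mathcal C_g)\le\frac1{G_0},\quad\|e_i\|_\infty\le C(M),\quad\int_{\mathcal C_g}e_i\,d\mu=0,\quad\int_{\mathcal C_g}e_ie_{i'}\,d\mu=\frac{\delta_{ii'}}{G_0}. \tag{11}$$

For $\epsilon\in\{\pm1\}^{G_0}$, let $e^\epsilon$ equal $\epsilon_ge_1$ on $\mathcal C_g$ and zero elsewhere. Let $\chi_1,\dots,\chi_{M-1}\in V_{j_0}$ be distinct nonconstant Walsh functions. They are orthonormal, centred and $\pm1$-valued. Put $\alpha=1/(8M)$ and $\lambda_0=\alpha^2/4$.

Take a number $\alpha_1$ with $2\sqrt\lambda\le|\alpha_1|\le\alpha$, and a linear map $Q$ of $\mathbf 1^\perp$ with $\|Q-I\|_{\rm op}\le1/2$. Define
$$\sigma=\frac{\mathbf 1}M+2\sqrt k\,Q\Big(e^\epsilon v_1+\sum_{i\ge2}e_iv_i\Big),\qquad q=\mathbf 1+Q^{-\top}\Big(\alpha_1\chi_1v_1+\alpha\sum_{i\ge2}\chi_iv_i\Big). \tag{12}$$
For $k\le k_0(M)$ these are weights and densities, and $|q_l-1|\le1/4$. The matrix $\Gamma(\sigma)$ has eigenvalue $1/M$ on $\mathbf 1$ and equals $4kQQ^\top$ on $\mathbf 1^\perp$. The matrix $\Lambda(q)$ has eigenvalue $M$ on $\mathbf 1$ and eigenvalues at least $4\alpha_1^2/9$ on $\mathbf 1^\perp$. So Assumption 2.1 holds.

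The density of the main sample does not depend on $Q$. It equals $1+F^\epsilon$, where
$$F^\epsilon=2\sqrt k\Big(\alpha_1\,e^\epsilon\otimes\chi_1+\alpha\sum_{i\ge2}e_i\otimes\chi_i\Big).$$

In each construction below, the first population has fixed weights of the form (12), and $p$ is the value of $q$ under the null. Its data have the same law under both hypotheses and can be ignored.

*Two tools.* The first is a simple reduction. A sample from the average of two laws can be simulated, by coin tossing, from two independent samples of the same size, one from each law. Replacing it by these two samples can only increase the total variation distance. We call this *splitting*.

For the second tool, let the $\epsilon_g$ be independent uniform signs. Densities are taken with respect to the product of $\mu$ and the uniform probability on $[0,1]$ or on $\{1,\dots,M\}$. A *signed sample* is, given $\epsilon$, an i.i.d. sample with first marginal $\mu$ and with density $f_0+\epsilon_gf_1$ over $\mathcal C_g$ and $f_0$ elsewhere, where $f_0\ge1/2\ge|f_1|$. Its *strength* is its size times $\|f_1\|_\infty^2$. The strength of a collection of signed samples, independent given $\epsilon$, is the sum of their strengths. For $k_0$ small, the conditions on $f_0$ and $f_1$ hold in all the uses below.

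**Lemma A.2.** *Let $\mathcal A$ and $\mathcal B$ be collections of signed samples, independent given $\epsilon$, with strengths $S_{\mathcal A}$ and $S_{\mathcal B}$.*

1. *Given $\mathcal A$, the signs $\epsilon_g$ are independent, and their conditional means $b_g$ satisfy $\mathbb Eb_g^2\le4S_{\mathcal A}/G_0$.*
2. *Let $\mathbb P_\pm$ be the law of $(\mathcal A,\mathcal B)$ when $\mathcal A$ is generated with $\epsilon$ and $\mathcal B$ with $\pm\epsilon$. Then $\mathrm{TV}^2(\mathbb P_+,\mathbb P_-)\le32\,S_{\mathcal A}S_{\mathcal B}/G_0$.*

*Proof.* Condition on the first coordinates of all the observations. Their law does not depend on $\epsilon$, and given them the cells are independent. Let $A_g^\pm$ be the conditional law of the observations of $\mathcal A$ in cell $g$ when $\epsilon_g=\pm1$, and define $B_g^\pm$ likewise.

One observation contributes at most $4\|f_1\|^2_\infty$ to $d_H^2(A_g^+,A_g^-)$, and it falls in cell $g$ with probability at most $1/G_0$. Hence
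$$\mathbb E\,\mathcal L(A_g^+,A_g^-)\le8S_{\mathcal A}/G_0 ,$$
and similarly for $\mathcal B$. By Bayes' formula $b_g=(dA_g^+-dA_g^-)/(dA_g^++dA_g^-)$. So $\mathbb Eb_g^2=\frac12\mathbb E\,\mathcal L(A_g^+,A_g^-)$, which proves item 1.

For item 2, the two laws in cell $g$ are $\frac12(A_g^+\otimes B_g^\pm+A_g^-\otimes B_g^\mp)$. Their difference is $\frac12(A_g^+-A_g^-)\otimes(B_g^+-B_g^-)$, and their sum is $\frac12(A_g^++A_g^-)\otimes(B_g^++B_g^-)$. Their $\mathcal L$-divergence is therefore exactly
$$\tfrac12\,\mathcal L(A_g^+,A_g^-)\,\mathcal L(B_g^+,B_g^-).$$
The conditional squared total variation is at most the sum of these terms over $g$. The two factors in each term are independent, so taking expectations and applying Jensen's inequality gives item 2. $\square$

In (a)–(c) below, the differences $p_l-q_l$ lie in $V_{j_0}$ and have norm $\lesssim\tau$. They belong to $\mathcal B^s_{2,\infty}(R)$ once $\tau$ is below a constant. The letter $c$ denotes a small enough constant.

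**(a) The term $1/(mk)$.** Take $\epsilon\equiv1$ and $\alpha_1=\alpha$. Let $Q=I$ under the null and $Q=(1+\tau)I$ under the alternative. Then $\|p-q\|\ge\alpha\tau/2$. The main sample has the same law under both hypotheses, and the two laws of the survey satisfy $d_H^2\lesssim mk\tau^2$. The choice $\tau^2=c\min\{1,1/(mk)\}$ gives $\mathrm{TV}<1-\gamma$.

**(b) The last term for $M=2$.** Take $\epsilon$ uniform and $Q=I$. Let $\alpha_1=\alpha\tau$ under the null and $\alpha_1=-\alpha\tau$ under the alternative. Then $\|p-q\|=2\alpha\tau$. Apply item 2 of Lemma A.2, with the survey as $\mathcal A$ and the main sample as $\mathcal B$. It gives
$$\mathrm{TV}^2\lesssim mk\cdot nk\tau^2/G .$$
We choose $\tau^2=c\min\{1,G/(nmk^2)\}$.

**(c) The last term for $M\ge3$.** Take $\epsilon$ uniform and $\alpha_1=2\sqrt\lambda$. Let $Q=I\pm\tau v_2v_1^\top$, with the sign $+$ under the null and $-$ under the alternative. Since $Q^{-\top}=I\mp\tau v_1v_2^\top$, we have $\|p-q\|=2\alpha\tau$.

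Put $\sigma^\circ=\mathbf 1/M+2\sqrt k\sum_{i\ge2}e_iv_i$. The weights $\sigma$ are the average of
$$\sigma^\circ+4\sqrt k\,e^\epsilon v_1\qquad\text{and}\qquad\sigma^\circ\pm4\sqrt k\,\tau e^\epsilon v_2 .$$
Split the survey accordingly. Let $\mathcal A$ consist of its first part and the main sample, and let $\mathcal B$ be its second part. Then $S_{\mathcal A}\lesssim mk+nk\lambda=Nk$ and $S_{\mathcal B}\lesssim mk\tau^2$. Lemma A.2 gives
$$\mathrm{TV}^2\lesssim mNk^2\tau^2/G .$$
We choose $\tau^2=c\min\{1,G/(mNk^2)\}$.

**(d) The nonparametric term.** We use Ingster's random-sign prior (Ingster and Suslina, 2003), conditionally on the information available about the weights. Put
$$\rho=c\min\big\{1,\ (\nu/(nk))^{2s/(1+4s)}\big\}.$$
Let $d=2^j$ now be the largest power of two not exceeding $\rho^{-1/s}$. For $c$ small, $j\ge j_0$.

Take $\epsilon$ uniform, $Q=I$ and $\alpha_1=2\sqrt\lambda$. Under the null, $q=p$ is given by (12). Under the alternative,
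$$q=p+h_\zeta v_1,\qquad h_\zeta=\rho\,d^{-1/2}\sum_\iota\zeta_\iota\psi_{j\iota},$$
with independent uniform signs $\zeta_\iota$. We have $|h_\zeta|=\rho\le d^{-s}$ and $\Pi_{j_0}h_\zeta=0$. Hence Assumption 2.1 and $\mathcal H_1(\rho)$ hold.

The density of the main sample is the average of $1+2F^\epsilon$ and a second density. The second density equals $1$ under the null and $1+4\sqrt k\,e^\epsilon\otimes h_\zeta$ under the alternative. Split the main sample, and let $\mathcal A$ consist of its first part and the survey. Then $\mathcal A$ has the same law under both hypotheses, and $S_{\mathcal A}\lesssim Nk$.

Let $\chi^2_{\mathcal A}$ be the chi-square divergence of the alternative from the null for the second part, given $\mathcal A$. Let $\epsilon,\epsilon'$ be independent draws from the posterior given $\mathcal A$, and let $\zeta,\zeta'$ be independent draws from the prior. Put
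$$W=\frac1{G_0}\sum_g\epsilon_g\epsilon_g',\qquad W'=\frac1d\sum_\iota\zeta_\iota\zeta'_\iota .$$
Since $\mathbb Ee^{xW'}\le e^{x^2/(2d)}$,
$$1+\chi^2_{\mathcal A}=\mathbb E\big[(1+16k\rho^2WW')^n\mid\mathcal A\big]\le\mathbb E\big[e^{\ell W^2}\mid\mathcal A\big],\qquad \ell=\frac{128\,n^2k^2\rho^4}d\le256\,c^4\nu^2 .$$

Given $\mathcal A$, the variable $W$ has mean $\bar b=G_0^{-1}\sum_gb_g^2$. Hoeffding's lemma gives $\mathbb E[e^{x(W-\bar b)}\mid\mathcal A]\le e^{x^2/(2G_0)}$. Integrate this bound over a centred Gaussian $x$ of variance $4\ell$, and use $W^2\le2\bar b^2+2(W-\bar b)^2$. For $4\ell<G_0$ we get
$$1+\chi^2_{\mathcal A}\le e^{2\ell\bar b^2}\,(1-4\ell/G_0)^{-1/2}. \tag{13}$$

Since $\nu^2\le4G$, we have $\ell/G_0\lesssim c^4$. By item 1 of Lemma A.2,
$$\nu\,\mathbb E\bar b\lesssim\Big(1+\frac G{Nk}\Big)\min\Big\{1,\frac{Nk}G\Big\}\le2 .$$
By Markov's inequality, $\nu\bar b$ is bounded by a constant outside an event of probability at most $(1-\gamma)/2$. Outside that event $\ell\bar b^2\lesssim c^4$, so for $c$ small (13) makes the conditional total variation less than $(1-\gamma)/2$. Thus $\mathrm{TV}<1-\gamma$.

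Taking the largest of the separations obtained in (a)–(d) proves the theorem. $\square$

### A.3. Proof of Theorem 3.3

For the lower bound, repeat construction (d) with $\omega=\sigma$, and add both samples of the first population to $\mathcal A$. They are signed samples with the same law under both hypotheses, and the strength of $\mathcal A$ remains $\lesssim Nk$. The rest of the argument is unchanged.

For the upper bound, let $r$ now denote the rate of Theorem 3.3, and define $j$ and $d$ from it. As before we may assume that $r$ is small, and (4) holds. Let $C_5\ge1$ be a large constant.

- If $Nk\ge C_5\sqrt G$, let $\mathcal Z$ be the space of Step 1 for the first population, without $z^\star$. Its dimension $K$ is bounded, and Proposition A.1 gives $1/k_{\mathcal Z}\lesssim\nu/k$.
- Otherwise let $\mathcal Z=\mathbb L_2(\mu)$. Then $K=G$, $k_{\mathcal Z}\ge k$ and $\sqrt G\lesssim\nu$.

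In both cases $\sqrt K/k_{\mathcal Z}\lesssim\nu/k$ with probability at least $1-2\varepsilon$.

Apply Step 3 with an orthonormal basis $(z_1,\dots,z_K)$ of $\mathcal Z$ in place of both $a$ and $a'$. Given $\mathcal Z$, the vectors $\hat\delta^{(b)}\in V_j^K$ estimate $\delta=A\,\Pi_j(p-q)$ with noise $2R/n'$, where $A_{ul}=\langle z_u,\omega_l\rangle$. As in (10), except with probability $\varepsilon$,
$$|T-\|\delta\|^2|\le\|\delta\|^2/2+C_6\sqrt{Kd}/n .$$
Reject when $T>C_6\sqrt{Kd}/n$. Under the null, $\delta=0$. Under the alternative, $\|\delta\|^2\ge k_{\mathcal Z}\|\Pi_j(p-q)\|^2$, while $\sqrt{Kd}/(nk_{\mathcal Z})\lesssim r^2$ by (4). The test therefore has risk at most $\gamma$ at separation $Cr$, for a large enough constant $C$. $\square$

### A.4. Proof of Theorem 3.4

Multiplying $G$ or $k$ by a constant changes $r$ by at most a constant factor. We use this in both parts.

*Upper bound.* Let $\theta\in\mathbb R^M$ be a unit vector and $g=\sum_l\theta_l\omega_l$. Then $\|g\|\ge\sqrt k$, and $g$ is $(\beta,\sqrt ML_0)$-Hölder. Divide $[0,1]^{D_0}$ into cubes of side $1/J_1$, with $J_1=\lceil Ck^{-1/(2\beta)}\rceil$. For $C$ large, Taylor's formula gives a piecewise polynomial $g_1$, of degree less than $\beta$, with
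$$\|g-g_1\|\le\sqrt k/4\le\|g\|/4 .$$

Divide each cube into $J_2^{D_0}$ equal subcubes, and let $\Pi$ be the averaging over the subcubes. Polynomials of degree less than $\beta$ form a finite-dimensional space. So, by scaling, some $J_2=J_2(\beta,D_0)$ ensures $\|g_1-\Pi g_1\|\le\|g_1\|/5$. It follows that
$$\|g-\Pi g\|\le\|g-g_1\|+\|g_1\|/5\le\|g\|/2,\qquad\text{hence}\qquad\|\Pi g\|^2\ge3k/4 .$$
The same holds for $\sigma$.

Now replace each covariate by the subcube that contains it. This gives the model of Section 2.1 with the same components and with weights $\Pi\omega$ and $\Pi\sigma$. Its eigenvalue bound is $3k/4$, and it has $(J_1J_2)^{D_0}\asymp k^{-D_0/(2\beta)}$ strata. Theorem 3.1 applies.

*Lower bound.* Fix orthonormal, centred, infinitely differentiable functions $\varphi_1,\dots,\varphi_{M-1}$ with compact support in $(0,1)^{D_0}$. Put $J=\lfloor c_1k^{-1/(2\beta)}\rfloor$, which is at least $1$ for $k\le k_1$. Take as cells the $G_0=J^{D_0}$ cubes of side $1/J$. On the cell with lower corner $x_g$, set $e_i(x)=\varphi_i(J(x-x_g))$.

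Then (11) holds with $G=k^{-D_0/(2\beta)}$, the constants now depending also on $(\beta,L_0,D_0)$. The weights in (12) have Hölder constant at most $C\sqrt kJ^\beta\le Cc_1^\beta$, with $C=C(M,\beta,D_0)$. This is at most $L_0$ for $c_1$ small. The proof of Theorem 3.2 uses the cells only through (11), so it applies unchanged. $\square$

## References

Angrist, J.D., Krueger, A.B., 1992. The effect of age at school entry on educational attainment: an application of instrumental variables with moments from two samples. Journal of the American Statistical Association 87, 328–336.

Angrist, J.D., Krueger, A.B., 1995. Split-sample instrumental variables estimates of the return to schooling. Journal of Business & Economic Statistics 13, 225–235.

Autin, F., Pouet, C., 2011. Test on components of mixture densities. Statistics & Risk Modeling 28, 389–410. Extended version: arXiv:0912.0786.

Autin, F., Pouet, C., 2012. Adaptive test on components of mixture densities. Mathematical Methods of Statistics 21, 93–108.

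Autin, F., Pouet, C., 2014. Minimax rates over Besov spaces in ill-conditioned mixture-models with varying mixing-weights. Journal of Statistical Planning and Inference 146, 20–30.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press, Oxford.

Butucea, C., Tribouley, K., 2006. Nonparametric homogeneity tests. Journal of Statistical Planning and Inference 136, 597–639.

Doronin, A., Maiboroda, R., 2015. Testing hypotheses on moments by observations from a mixture with varying concentrations. arXiv:1503.05395.

Fan, J., Ke, Z.T., Shi, Z., 2026. Optimal demixing of nonparametric densities. arXiv:2603.27457.

Feldman, V., Perkins, W., Vempala, S., 2015. Subsampled power iteration: a unified algorithm for block models and planted CSP's. Advances in Neural Information Processing Systems 28.

Florescu, L., Perkins, W., 2016. Spectral thresholds in the bipartite stochastic block model. Proceedings of the 29th Conference on Learning Theory.

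Ingster, Yu.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

Maiboroda, R.E., 1996. Estimates for distribution of components of mixtures with varying concentrations. Ukrainian Mathematical Journal 48, 618–622.

Maiboroda, R.E., Sugakova, O.V., 2012. Statistics of mixtures with varying concentrations with application to DNA microarray data analysis. Journal of Nonparametric Statistics 24, 201–215.

Maiboroda, R.E., Sugakova, O.V., 2020. Tests of hypotheses on quantiles of distributions of components in a mixture. Theory of Probability and Mathematical Statistics 101, 179–191.

Mikusheva, A., Sun, L., 2022. Inference with many weak instruments. Review of Economic Studies 89, 2663–2686.

Schur, F., Pfister, N., Ding, P., Mukherjee, S., Peters, J., 2026. Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.

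Tse, J., 2026. Comparing two-sample IV estimators under weak instruments. arXiv:2611.19690.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Wu, Y., Kang, H., Ye, T., 2024. A more robust approach to multivariable Mendelian randomization. arXiv:2402.00307.

Ye, T., Shao, J., Kang, H., 2021. Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. Annals of Statistics 49, 2079–2100.

Zhao, Q., Wang, J., Hemani, G., Bowden, J., Small, D.S., 2020. Statistical inference in two-sample summary-data Mendelian randomization using robust adjusted profile score. Annals of Statistics 48, 1742–1769.
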